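# Distilling Repaired Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

In hard-label distillation, a "teacher" assigns a class to each of many unlabeled examples, and a simple "student" is fit to the result. The student can inherit the teacher's bias, and the usual remedy is to correct its objective with labeled data. We show that this correction can be moved entirely into the teacher.

Fix the number of classes. Given any teacher and any student class, we *repair* the teacher using $n$ fresh labeled examples and no unlabeled ones. With unlimited unlabeled data, ordinary distillation then has excess risk bounded by the Rademacher complexity of the student class *on the original teacher's mistakes*, up to logarithmic factors and an additive $1/n$. This holds for every distribution. The repaired teacher samples its labels in general, and can be made deterministic unless some input has positive probability with two different labels.

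We then consider binary problems in which some member of a given teacher class has error at most $\tau$. For every teacher class and every student class (of VC dimension at least two, if $\tau>0$), distillation matches the minimax excess risk of algorithms that *know the input distribution*, with the same kind of slack. The results are statistical: the repair is not computationally efficient.

## 1 Introduction

A simple model can be obtained by training it on labeled data, or by having it imitate a complex one. Cotter et al. (2021) argued that double descent favors the second route. Highly overparameterized networks often generalize well, so they can label a dataset large enough that a simple model will not overfit it. In most of their experiments, small students trained in this way beat directly trained models of the same size, even when the teacher supplied only hard labels.

Their theory bounds the student's excess risk over the Bayes classifier. One term measures the distance from the teacher to a margin-preserving transformation of the class probabilities. Another measures how well the student class can imitate the teacher. For a student much simpler than its teacher, the latter term is large, and the main questions remain open. Does distillation find the best simple model? Does it need fewer labels than direct training? Could some other use of the unlabeled data do much better?

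We answer these questions after inserting one step into the procedure:

1. Train a teacher by any method.
2. Using held-out labeled examples and the student class, change some of the teacher's predictions.
3. Have this repaired teacher assign one class to each unlabeled example, and fit the student by empirical risk minimization (ERM).

The teacher is finished before any unlabeled data arrive, and the student never sees the labeled data.

Our main contributions are:

(i) A repair that works for every teacher, student class and distribution with a fixed number of classes. Up to logarithmic factors, its error is the complexity of the student class on the teacher's mistakes, plus $1/n$. The repaired teacher is randomized, but can be made deterministic if no atom of the input distribution has a noisy label (Section 3).

(ii) A proof that the procedure is minimax optimal among all semi-supervised algorithms that output a student, up to logarithmic factors and an additive $1/n$. This is for binary problems in which a teacher class has error at most $\tau$. If $\tau>0$, it requires the student class to have VC dimension at least two (Section 4).

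(iii) A polynomial separation from direct training, for suitable classes (Section 4.1).

### 1.1 Illustration

The repair is needed even for a perfect teacher. Let $x$ be uniform on $[0,1]$, and let $0<\tau<1/3$. For $x\le(1+\tau)/2$, the label is $-1$ with probability $2\tau/(1+\tau)$ and is otherwise $+1$. For larger $x$, it is always $-1$. The students are the two constant classifiers.

The Bayes classifier has error $\tau$ and labels most inputs $+1$, so its student is the constant $+1$. But most *true* labels are $-1$. This student has excess risk $\tau$, however many examples it sees.

Now relabel a subinterval of length $\tau$ on the left as $-1$. The teacher becomes less accurate, but both students now have their true risks on its labels, and ERM selects the right one. A repair need not locate the teacher's mistakes. It only needs to make changes that no student can distinguish from correcting them.

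## 2 Distillation

Labeling unlabeled data with a complex model goes back at least to Bucilua et al. (2006). Most explanations of its success concern soft labels (Hinton et al., 2015; Menon et al., 2021). Kaplun et al. (2022) observed that an inaccurate classifier is a good teacher if its labels resemble draws from the true conditional distribution. We do not assume that this distribution can be learned.

The usual remedy for a biased teacher changes the student's objective. One adds the average difference, on labeled data, between the losses under true and teacher labels. Versions of this idea appear in Dao et al. (2021), Schmutz et al. (2022), Zhu et al. (2023) and Angelopoulos et al. (2023). Symmetrization shows that the corrected objective attains the rate in our Theorem 1 without logarithms, so the rate itself is not our contribution. That method needs both datasets together. We attain the rate with a labeling function learned from labeled data alone.

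The property we require of this function is called multiaccuracy, or outcome indistinguishability (Hébert-Johnson et al., 2018; Dwork et al., 2021). Its use in loss minimization is known (Gopalan et al., 2023). The closest results are those of Okoroafor et al. (2025) and Noarov and Roth (2026). They attain worst-case rates, of order $\sqrt{d/n}$ up to logarithms for test classes of capacity $d$. This is also the worst-case rate of direct training, so it cannot show that distillation helps. Our bound involves only the teacher's mistakes, and can be small for classes of infinite capacity. We know of no earlier multiaccuracy bound of this kind for arbitrary classes.

The noiseless setting of Section 4 is the comparative learning model of Hu and Peale (2023), with the output restricted to the student class. Their bounds, for unrestricted outputs, leave a gap between rates $1/n$ and $1/\sqrt n$. The known-marginal benchmark follows Ben-David et al. (2008), and Asilis et al. (2025) study its role in proper learning.

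Our proofs borrow several ideas. Lemma 1 combines chaining with the multiplicative update of Cesa-Bianchi et al. (2007). Lemma 4 resembles local case-control sampling (Fithian and Hastie, 2014) and dense model theorems (Reingold et al., 2008). Rounding cell by cell is also used by Noarov and Roth (2026). Voting among interpolating classifiers is familiar from Hanneke (2016) and Larsen (2023).

## 3 Repaired Hard Labels Suffice

Let $D$ be a distribution on $\mathcal X\times[m]$ with marginal $D_{\mathcal X}$. For measurability, $\mathcal X$ is a standard Borel space and all function classes are countable. A teacher is a map $p^t:\mathcal X\to\Delta^m$, and it labels $x$ with a single class drawn from $p^t(x)$. It is *deterministic* if its values are vertices of the simplex. A student $h\in\mathcal H$ has true and distilled risks
$$R(h)=\Pr[h(x)\ne y],\qquad R^t(h)=\mathbb E\sum_j p^t_j(x)\mathbf 1(h(x)\ne j).$$

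Let $\mathcal G$ be a class of tests $g:\mathcal X\times[m]\to[-1,1]$, and write $g(x,p)=\sum_jp_jg(x,j)$. The teacher's *discrepancy* is
$$\Delta_{\mathcal G}(p^t)=\sup_{g\in\mathcal G}\big|\mathbb E\,g(x,p^t(x))-\mathbb E\,g(x,y)\big|.$$
We mainly use the class $\mathcal G_{\mathcal H}$ of loss differences $\mathbf 1(h(x)\ne j)-\mathbf 1(h'(x)\ne j)$, for which
$$R(h)-\inf_{\mathcal H}R\;\le\;R^t(h)-\inf_{\mathcal H}R^t+\Delta_{\mathcal G_{\mathcal H}}(p^t)\qquad\text{for all }h\in\mathcal H.\tag{1}$$
Any other bounded loss can be handled in the same way.

For inputs $x_1,x_2,\dots$, a finite index set $S$, and independent uniform signs $\sigma_i$, define the *width*
$$W(S)=\mathbb E_\sigma\sup_{g\in\mathcal G,\;j\in[m]}\Big|\sum_{i\in S}\sigma_i\,g(x_i,j)\Big|.$$
The *mistake complexity* of a base teacher $t_0:\mathcal X\to[m]$ is the expected width of its mistakes on an i.i.d. sample:
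$$\rho_n=\mathbb E\,W\big(\{i\le n:\ t_0(x_i)\ne y_i\}\big).$$
Finally, $D$ is *unambiguous* if no single input has positive probability with two different labels. This holds whenever $D_{\mathcal X}$ has no atoms, whatever the noise. It also holds whenever the labels are deterministic.

**Theorem 1.** *Let $n\ge2$.*

*(a) There is a randomized procedure that takes $t_0$, $\mathcal G$ and $n$ i.i.d. labeled examples independent of $t_0$, and returns a teacher $p^t$ such that, for every $D$,*
$$\mathbb E\,\Delta_{\mathcal G}(p^t)\;\le\;C\,\frac{(\rho_n+\log n)\log^7n}{n},$$
*where $C$ depends only on $m$.*

*(b) There is such a procedure that returns a deterministic teacher and satisfies the same bound for every unambiguous $D$.*

All proofs are in Appendix A. Neither procedure is given $\rho_n$ or $D_{\mathcal X}$. Part (b) needs some condition on atoms, since no deterministic teacher can reproduce the label frequencies of a single noisy input.

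Below, $\widetilde{\mathcal O}$ hides powers of $\log n$, and constants may depend on $m$.

**Corollary 1.** *Let $d=\log|\mathcal H|$, or let $m=2$ and let $d$ be the VC dimension of $\mathcal H$. Repair $t_0$ as in Theorem 1 with $\mathcal G=\mathcal G_{\mathcal H}$. Let $\hat h\in\mathcal H$ minimize the empirical error on $n^u$ fresh inputs, each given one hard label by the repaired teacher. Then*
$$\mathbb E R(\hat h)-\inf_{\mathcal H}R\;\le\;\underbrace{\mathcal O\Big(\sqrt{d/n^u}\Big)}_{\text{Student estimation error}}+\underbrace{\widetilde{\mathcal O}\Big(\sqrt{R(t_0)\,d/n}+1/n\Big)}_{\text{Teacher repair error}}.$$

There is no approximation term for either model. The teacher need not be consistent, and the student need not be able to imitate it. The teacher's error enters only as a factor that shrinks the usual $\sqrt{d/n}$. Any gain in teacher accuracy, from double descent or any other source, therefore improves the student's bound.

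Little is lost by starting from hard predictions. If $t_0$ is the argmax of a soft teacher $p^0$, then $\mathbf 1(t_0(x)\ne y)\le2(1-p^0_y(x))$. By contraction, $\rho_n$ is at most twice the corresponding complexity weighted by these soft residuals.

One repair can also serve many student classes, such as networks of different sizes.

**Corollary 2.** *Given at most $n$ test classes $\mathcal G_k$, with mistake complexities $\rho_n^{(k)}$, a single repaired teacher satisfies $\mathbb E\Delta_{\mathcal G_k}(p^t)\le C(\rho_n^{(k)}+\log n)\log^8n/n$ for every $k$. It can be made deterministic when $D$ is unambiguous.*

### 3.1 Outline of the Repair

Since the teacher does not know $D_{\mathcal X}$, it must estimate the effect of its own changes. If it changes labels in a region where $\mathcal G$ is complex, that estimate is poor, however simple the mistakes are. The changes must therefore imitate the mistakes while having about as little width.

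We form a *pool* containing the mistakes and a random fraction $\lambda$ of the correctly labeled examples, with $\lambda$ chosen to keep the pool small. We then *prune* the pool. This gives it nearly the width of the mistakes, while discarding only a small share of them.

On the pruned pool we learn a multiaccurate predictor $p$ of the mistake indicator $z$. The identity
$$(z+\lambda(1-z))(z-p)=z-\lambda p-(1-\lambda)p\,z\tag{2}$$
shows that changing labels with probability $\lambda p$ accounts for all mistakes except a remainder of weight $(1-\lambda)p$. This remainder lies where mistakes are denser. We can therefore double $\lambda$ and repeat, while keeping the pool small.

At $\lambda=1$ the remainder vanishes. Only the pruned mistakes are left, and our bound on their mass has halved. Logarithmically many such sweeps complete the repair.

## 4 Comparison with Other Learners

Now let the labels be $\pm1$. A *teacher class* $\mathcal F$ is a class of possibly partial classifiers such that every input is in the domain of some member. An undefined prediction counts as an error. Partial classes can express assumptions such as separability with a margin, which do not limit the number of parameters (Alon et al., 2021).

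Let $\mathcal D$ be the set of distributions on which some $f\in\mathcal F$ has error at most $\tau$. Our benchmark is
$$\mathcal E_n^*=\sup_P\ \inf_{A}\ \sup_{D\in\mathcal D:\ D_{\mathcal X}=P}\Big(\mathbb E R(A)-\inf_{\mathcal H}R\Big).$$
Here $A$ ranges over randomized algorithms that map $n$ labeled examples to a member of $\mathcal H$. Since $A$ may depend on $P$, no semi-supervised algorithm that outputs a student has smaller worst-case excess risk.

**Theorem 2.** *Let $\mathcal F$ be any teacher class, $\mathcal H$ any nonempty class of binary classifiers, $\tau\in[0,1/2]$ and $n\ge2$. If $\tau>0$, assume that $\mathcal H$ has VC dimension at least two. Given $\mathcal F$, $\mathcal H$, $\tau$ and $n$ labeled examples, one can learn a teacher such that, for every $D\in\mathcal D$,*
$$\mathbb E\,\Delta_{\mathcal G_{\mathcal H}}(p^t)\;\le\;C\,\big(\mathcal E_n^*+1/n\big)\log^{10}n,$$
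*where $C$ is universal. One can also learn a deterministic teacher that satisfies this bound for every unambiguous $D\in\mathcal D$. This includes every $D\in\mathcal D$ when $\tau=0$.*

By (1), any student that minimizes the distilled risk obeys the same bound on its expected excess risk. If $\mathcal H$ has finite VC dimension $d$, then ERM on $n^u\ge dn^2$ hard labels suffices. The comparison holds separately for each pair of classes, and neither class needs to have finite VC dimension.

### 4.1 Comparison with Direct Training

**Corollary 3.** *Let $\tau=0$, and let $\mathcal F$ and $\mathcal H$ have VC dimensions $d_{\mathcal F}$ and $d$, both between $1$ and $n$. Distilling the deterministic teacher of Theorem 2 on $n^u\ge dn^2$ inputs gives expected excess risk $\widetilde{\mathcal O}(\sqrt{d\,d_{\mathcal F}}/n)$.*

*There are classes with these dimensions for which every learner that selects a student from the labeled data alone has worst-case expected excess risk $\Omega(\sqrt{d/n})$, and every learned teacher has worst-case expected error $\Omega(d_{\mathcal F}/n)$.*

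For example, take $d$ constant and $d_{\mathcal F}\approx\sqrt n$. Direct training and the teacher's own error are both limited to order $n^{-1/2}$, while the student's excess risk is $\widetilde{\mathcal O}(n^{-3/4})$.

## 5 Conclusions and Future Work

A teacher's accuracy does not by itself make its hard labels safe to imitate. After a repair, however, those labels support the same rate as a debiased objective, up to logarithms. In the binary models of Section 4, no other use of unlabeled data does substantially better in the worst case.

Three limitations remain. The repair builds covers of the test class and optimizes over subsets of the sample, so it is not a practical algorithm. The logarithmic factors are large, and we have not optimized them. Finally, Theorem 2 does not cover multiclass problems or models that constrain the class probabilities. An oracle-efficient repair seems the most useful next step.

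## A Proofs

Constants $C,c>0$ depend only on $m$ and may change between lines. Discrepancies are at most $2$, so we may assume that $n$ exceeds a constant. Put
$$J=\lceil\log_2n\rceil,\qquad B=\lceil64\log n\rceil.$$

Extend the width to vectors by $W(v)=\mathbb E_\sigma\sup_{g,j}|\sum_i\sigma_iv_ig(x_i,j)|$. This is a seminorm bounded by $\|v\|_1$. By contraction, it is nondecreasing in each $|v_i|$. In particular, $W$ is monotone and subadditive on sets. If every example carries a bit $\omega$, write
$$W_k(\omega)=\mathbb E\,W(\{i\le k:\omega_i=1\}).$$

We use symmetrization, contraction and the Khintchine–Kahane inequalities (Ledoux and Talagrand, 1991), together with four facts. In the first two, $\Phi$ is a class bounded by a constant, $e_1,\dots,e_k$ are i.i.d., and $\hat w=\mathbb E_\sigma\sup_\Phi|\sum_i\sigma_i\phi(e_i)|$ has mean $w$.

**(F1)** With probability at least $1-\delta$, each of $w,\hat w$ is at most twice the other plus $C\log(2/\delta)$ (Bartlett et al., 2005, Lemma A.4).

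**(F2)** If the functions are nonnegative, then with probability at least $1-\delta$, every $\phi\in\Phi$ satisfies $k\mathbb E\phi\le2\sum_i\phi(e_i)+A$, where $A=C(w+\log(2/\delta))$.

To see this, scale down each $\phi$ with $k\mathbb E\phi>A$ until equality holds. The scaled functions have variance at most $CA/k$. By Talagrand's inequality (Bartlett et al., 2005, Theorem 2.1), their sums fall below their means by $\mathcal O(w+\sqrt{A\log(2/\delta)}+\log(2/\delta))$ at most. This is at most $A/2$ when the constant in $A$ is large.

**(F3)** Let $T\subset\mathbb R^k$ satisfy $\mathbb E\sup_{t\in T}\langle\sigma,t\rangle\le w$, and let $\epsilon>0$. Then $T$ has a partition into at most $\exp(Cw^2/\epsilon^2)$ cells, within which every difference equals $a+b$ with $\|a\|_1\le Cw$ and $\|b\|_2\le\epsilon$.

Indeed, Bednorz and Latała (2014) show that $T\subset T_1+T_2$, where $T_1$ has $\ell_1$ radius at most $Cw$ and $T_2$ has Gaussian width at most $Cw$. Apply Sudakov's inequality to $T_2$.

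**(F4)** A U-statistic of order $l$ in $k$ i.i.d. variables, with kernel in $[0,1]$, falls $\epsilon$ below its mean with probability at most $\exp(-2\lfloor k/l\rfloor\epsilon^2)$ (Hoeffding, 1963).

### A.1 Fitting Labels on a Pool

**Lemma 1.** *Let $(x,y,\omega)$ have any distribution on $\mathcal X\times[m]\times\{0,1\}$. Let $n_0\le n$, and suppose that $r\ge\max(W_{n_0}(\omega),\log n)$ is given. From $2n_0$ examples one can compute $p:\mathcal X\to\Delta^m$ such that, with probability at least $1-n^{-3}$,*
$$\sup_{g\in\mathcal G}\big|\mathbb E\,\omega\,(g(x,y)-g(x,p(x)))\big|\le\frac{Cr\log n}{n_0},\tag{3}$$
$$\max_j\big|\mathbb E\,\omega\,(\mathbf 1(y=j)-p_j(x))\big|\le\frac{\mathbb E\omega}{10}+\frac{C\log n}{n_0}.\tag{4}$$

*Proof.* **Reduction to finitely many tests.** Add the zero function to $\mathcal G$. For $0\le k\le J$, let
$$\gamma_k=r2^{-k},\qquad\psi_k(v)=\min(v^2/\gamma_k,|v|).$$
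The function $\psi_k$ is 2-Lipschitz, and it satisfies
$$\psi_k(v+v')\le4\psi_k(v)+4\psi_k(v'),\qquad\psi_k\le2\psi_{k-1},\qquad|v|\le\psi_k(v)+\gamma_k.$$
On the first $n_0$ examples, define
$$\hat d_k(g,g')=\sum_{i,j}\omega_i\,\psi_k\big(g(x_i,j)-g'(x_i,j)\big),$$
and let $d_k(g,g')$ be its expectation.

By contraction, the functions $\omega\sum_j\psi_k(g(x,j)-g'(x,j))$ have expected Rademacher sum at most $8mr$. By (F1) and (F2), with probability at least $1-n^{-3}/2$, the sampled pool has width at most $Cr$, and $d_k\le2\hat d_k+Cr$ for all $k$ and all pairs. Work on this event.

For $k\ge1$, apply (F3) to the vectors $(\omega_ig(x_i,j))_{i,j}$ with $\epsilon^2=r\gamma_k$. Choosing one test in each cell gives a map $\pi_k:\mathcal G\to\mathcal G$ with at most $\exp(C2^k)$ values and with $\hat d_k(g,\pi_kg)\le Cr$.

Set $\pi_0g=0$. By Khintchine's inequality, the vectors above have Euclidean norm at most $Cr$, so also $\hat d_0(g,0)\le Cr$. Consequently $d_k(g,\pi_kg)\le Cr$ for every $k$.

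For $k\ge1$, put
$$v_k=\pi_kg-\pi_{k-1}g,\qquad u_k=(v_k/\gamma_k)\,\mathbf 1(|v_k|\le\gamma_k).$$
The properties of $\psi_k$ give $d_k(\pi_kg,\pi_{k-1}g)\le Cr$. Separating the two branches of $\psi_k$ then gives
$$n_0\,\mathbb E\,\omega\sum_ju_k(x,j)^2\le C2^k,\qquad n_0\,\mathbb E\,\omega\sum_j|v_k-\gamma_ku_k|(x,j)\le Cr.\tag{5}$$
Also $n_0\mathbb E\,\omega\sum_j|g-\pi_Jg|(x,j)\le Cr+n_0m\gamma_J\le Cr$. Therefore
$$n_0\,\mathbb E\,\omega\sum_j\Big|g-\sum_{k=1}^J\gamma_ku_k\Big|(x,j)\le CrJ.\tag{6}$$

Let $U_k$ contain the functions $\pm u_k$ as $g$ varies, so that $\log|U_k|\le C2^k$. Let $U_0$ contain the functions $\pm\frac15\mathbf 1(y=j)$. All of these take values in $[-1,1]$.

**Online fitting.** On the disjoint union of these sets, give $u\in U_k$ the weight $w_0(u)=1/((J+1)|U_k|)$. Process the remaining $n_0$ examples in order, setting
$$t_i(x)\in\arg\max_j\sum_uw_{i-1}(u)\,u(x,j),$$
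$$X_i(u)=\tfrac14\,\omega_i\big(u(x_i,y_i)-u(x_i,t_i(x_i))\big),\qquad w_i(u)=w_{i-1}(u)(1+X_i(u)).$$
The choice of $t_i$ ensures $\sum_uw_{i-1}(u)X_i(u)\le0$. The total weight therefore stays at most one, and $\prod_i(1+X_i(u))\le1/w_0(u)$.

Write $\mathbb E_{i-1}$ for expectation given the past. Since $|X_i|\le1/2$, we have $(1+X_i)^{-1}\le1-X_i+2X_i^2$. Hence
$$\prod_i\frac{\exp\big(\mathbb E_{i-1}[X_i-2X_i^2]\big)}{1+X_i}$$
has expectation at most one. By Markov's inequality and a union bound, with probability at least $1-n^{-3}/2$ it is at most $2n^3/w_0(u)$ for every $u$. In that case,
$$\sum_i\mathbb E_{i-1}X_i(u)\le2\sum_i\mathbb E_{i-1}X_i(u)^2+\log\frac{2n^3}{w_0(u)^2}.\tag{7}$$

Let $p_j(x)$ be the fraction of indices $i$ with $t_i(x)=j$. The left side of (7) equals $\frac{n_0}4\mathbb E\,\omega(u(x,y)-u(x,p(x)))$.

For $u\in U_k$ with $k\ge1$, the right side is at most $C(2^k+\log n)$ by (5). Multiplying by $\gamma_k$, summing over $k$ and using (6) proves (3). For $u\in U_0$ we have $|X_i|\le\omega_i/20$, and (7) gives (4). ∎

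### A.2 Pruning a Pool

A *block rule* maps $s\ge2$ examples to a possibly random subset $S\subset[s]$, and is equivariant in distribution under permutations. For i.i.d. examples, let
$$\kappa(e)=\Pr[s\in S\mid e_s=e].$$
The next lemma turns a bound on the selected subsets into a bound on a fixed region.

**Lemma 2.** *If $n_0=Bs\le n$, then $W_{n_0}(\mathbf 1(\kappa\ge1/4))\le8B\,\mathbb EW(S)+1$.*

*Proof.* Draw $n_0$ examples. Apply the rule to a uniformly random $s$-subset $U$ of them, obtaining $S_U\subset U$. Let $\tilde\kappa_i$ be the probability that $i\in S_U$, given the examples and given $i\in U$. Since $\Pr[i\in U]=1/B$,
$$\tilde\kappa=B\,\mathbb E[\mathbf 1_{S_U}\mid\text{examples}].$$
Jensen's inequality gives $\mathbb EW(\tilde\kappa)\le B\,\mathbb EW(S)$.

Given $e_i$, the variable $\tilde\kappa_i$ is a U-statistic of order $s-1$ in $n_0-1$ variables, with mean $\kappa(e_i)$. By (F4), the event $\tilde\kappa_i<\kappa(e_i)-1/8$ has probability at most $e^{-B/32}\le1/n$. Outside that event, $\mathbf 1(\kappa(e_i)\ge1/4)\le8\tilde\kappa_i$. The exceptional indices contribute at most one to the expected width. ∎

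**Lemma 3.** *Let $(x,z,\omega)$ have any distribution on $\mathcal X\times\{0,1\}^2$, and let $n_0=Bs\le n$. Suppose we are given $\rho,\tau,\epsilon>0$ with*
$$W_{n_0}(z)\le\rho,\qquad\mathbb E\omega\le5\tau,\qquad\epsilon\tau\ge2n^{-3}.$$
*From $n_0$ examples one can compute $A\subset\mathcal X$ such that, with probability at least $1-n^{-3}$,*
$$\mathbb E[\omega z\mathbf 1(x\notin A)]\le\epsilon\tau,\qquad W_{n_0}(\omega\mathbf 1_A)\le320B\rho/\epsilon+2.$$

*Proof.* Put $\beta=\epsilon\tau s/(8\rho)$. In a block, select $S\subset\{i:\omega_i=1\}$ to maximize $|S|-\beta W(S)$, breaking ties uniformly at random. This rule ignores $z$, so its selection probability has the form $\omega\kappa(x)$.

Comparing $S$ with the empty set gives $\beta W(S)\le|S|$, and hence $\mathbb EW(S)\le40\rho/\epsilon$.

Let $Z=\{i:\omega_i=z_i=1\}$. Comparing $S$ with $S\cup Z$ and using subadditivity gives $|Z\setminus S|\le\beta W(Z)$. By exchangeability,
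$$\mathbb E[\omega z(1-\kappa(x))]=\frac{\mathbb E|Z\setminus S|}s\le\frac{\epsilon\tau}8.\tag{8}$$

Form $B$ independent groups of $s-1$ examples. For an input $x$, append $x$ with $\omega=1$ to each group, and let $\hat\kappa(x)$ be its average selection probability. Set $A=\{\hat\kappa\ge1/2\}$.

By Hoeffding's inequality, the set $\{|\hat\kappa-\kappa|>1/4\}$ has expected mass at most $2e^{-B/8}$. With probability at least $1-n^{-3}$, its mass is therefore at most $n^{-3}$.

Off this set, $x\notin A$ implies $1\le4(1-\kappa(x))$, so (8) proves the first claim. Likewise $x\in A$ implies $\kappa(x)\ge1/4$, so Lemma 2 proves the second. ∎

### A.3 Proof of Theorem 1

Let $z=\mathbf 1(t_0(x)\ne y)$, and take
$$n_0=B\Big\lfloor\frac n{3B(J^2+1)}\Big\rfloor\asymp\frac n{\log^2n}.$$
Every call to a lemma uses fresh examples and is analyzed conditionally on the earlier calls. If a construction cannot be completed, we output $t_0$.

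First use $n_0$ examples and (F1) to compute $\rho$ such that, with probability at least $1-n^{-3}$,
$$\rho_{n_0}+\log n\le\rho\le C(\rho_n+\log n).$$
Next apply Lemma 1 with $\omega=z$. It gives $\nu:\mathcal X\to\Delta^m$ with
$$\sup_g\big|\mathbb E\,z\,(g(x,y)-g(x,\nu(x)))\big|\le C\rho\log n/n_0.\tag{9}$$

Thus $\nu$ says which label to use when we change a prediction. It remains to decide where to make changes. Define
$$\tilde g(x)=g(x,\nu(x))-g(x,t_0(x)),\qquad\|v\|=\sup_g|\mathbb E[v\,\tilde g(x)]|.$$
By contraction, the class of functions $\tilde g$ has width at most $mW(S)$ on any set $S$. The symbol $W$ continues to refer to $\mathcal G$.

Let $\tau_{\min}=C_1\log n/n_0$, with $C_1$ large. For $q:\mathcal X\to[0,1]$, let $\omega_q$ denote a bit drawn with probability $q(x)$.

**Lemma 4.** *Let $a:\mathcal X\to[0,1]$ be given. Let $\tau\in[\tau_{\min},1]$ be a power of $1/2$ with $\mathbb E[az]\le\tau$. From $3Jn_0$ examples one can compute functions $q,a'\ge0$ with $q+a'\le a$ such that, with probability at least $1-2Jn^{-3}$,*
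$$\mathbb E[a'z]\le\frac\tau2,\qquad\|az-a'z-q\|\le\frac{C\rho\log^4n}{n_0},\qquad W_{n_0}(\omega_q)\le C\rho\log^3n.$$

*Proof.* Let $\lambda_k=2^k\tau$ for $0\le k\le K$, where $\lambda_K=1$. There are at most $J$ stages. Starting from $a_0=a$, we maintain
$$0\le a_k\le a,\qquad\lambda_k\,\mathbb E[a_k(1-z)]\le4\tau.\tag{10}$$
These conditions hold at $k=0$.

At stage $k$, give each example a bit $\omega$ that equals one with probability $a_k(x)(z+\lambda_k(1-z))$. By (10), $\mathbb E\omega\le5\tau$. Apply Lemma 3 with $\epsilon=1/(2J)$, and put $b_k=a_k\mathbf 1_A$. Then
$$\mathbb E[(a_k-b_k)z]\le\frac\tau{2J},\qquad W_{n_0}(\omega\mathbf 1_A)\le C\rho\log^2n.\tag{11}$$

Now apply Lemma 1 to the pool $\omega\mathbf 1_A$, with the binary label $z$ and the tests $(x,z)\mapsto z\tilde g(x)/2$. Let $p(x)$ be the resulting probability of $z=1$, and set
$$q_k=\lambda_kb_kp,\qquad a_{k+1}=(1-\lambda_k)b_kp.$$
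By (2) and (3),
$$\|b_kz-a_{k+1}z-q_k\|\le C\rho\log^3n/n_0.\tag{12}$$
By (4) and the choice of $\tau_{\min}$,
$$\lambda_k\mathbb E[b_kp(1-z)]\le\mathbb E[b_kz(1-p)]+\frac\tau2+\frac{C\log n}{n_0}\le2\tau.$$
Since $\lambda_{k+1}=2\lambda_k$ and $a_{k+1}\le b_kp$, this proves (10) for the next stage.

Set $q=\sum_kq_k$ and $a'=\sum_k(a_k-b_k)$. Because $a_{K+1}=0$,
$$a-a'=\sum_k(b_k-a_{k+1})\ge q.$$
Summing (11) and (12) over the stages proves the first two bounds.

For the third, write $\omega_q$ as a sum of disjoint bits with probabilities $q_k(x)$. Since $q_k\le\lambda_kb_k$, the $k$th bit can be coupled to be at most the pool bit $\omega\mathbf 1_A$ of stage $k$. Now use (11) and subadditivity. ∎

**Proof of part (a).** Start with $a=1$ and $\tau=1$. Apply Lemma 4 repeatedly, replacing $(a,\tau)$ by $(a',\tau/2)$, until $\tau<\tau_{\min}$. This takes at most $J$ calls, so at most $3(J^2+1)n_0\le n$ examples are used in all.

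Let $q$ be the sum of the functions returned. Telescoping gives $0\le q\le1$. The final weight $a$ satisfies $\|az\|\le2\tau_{\min}$. Hence, with probability at least $1-1/n$,
$$\|z-q\|\le C\rho\log^5n/n_0,\qquad W_{n_0}(\omega_q)\le C\rho\log^4n.\tag{13}$$

The repaired teacher outputs $t_0(x)$ with probability $1-q(x)$, and otherwise draws a label from $\nu(x)$. For every $g$,
$$\mathbb Eg(x,p^t(x))-\mathbb Eg(x,y)=\mathbb E[(q-z)\tilde g]+\mathbb E\,z\,\big(g(x,\nu(x))-g(x,y)\big).$$
The result follows from (9), (13) and $n_0\asymp n/\log^2n$. The failure event contributes at most $2/n$. ∎

**Proof of part (b).** Identify $\mathcal X$ with a Borel subset of $[0,1]$. Let $Q$ be the set of inputs in the first half of the sample. Removing $Q$ cuts $\mathcal X$ into finitely many intervals. By the $\epsilon$-net theorem, with probability at least $1-1/n$ each has mass at most $C\log n/n$.

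On $Q$, the teacher returns the observed labels. Each point of $Q$ has either mass zero or a deterministic label, so $Q$ contributes nothing to the discrepancy.

Replace every test $g$ by $g\mathbf 1(x\notin Q)$, which cannot increase widths. Run part (a) on the second half of the sample, obtaining $q$, $\nu$ and $p^t$, and condition on its success. For large $n$, each interval has mass at most $1/(2n_0)$.

Give each interval $I$ two independent uniform seeds $\xi_I,\xi'_I$. For $x\in I$, let $t(x)=t_0(x)$ if $\xi_I\ge q(x)$. Otherwise let $t(x)$ be the $\xi_I'$-quantile of $\nu(x)$. Once the seeds are drawn, $t$ is deterministic. Over the seeds, $t(x)$ has law $p^t(x)$.

The processes
$$Y_I(g)=\mathbb E_x\big[\mathbf 1(x\in I)\,(g(x,t(x))-g(x,t_0(x)))\big]$$
are independent across intervals. By symmetrization, rounding increases the expected discrepancy by at most $2\,\mathbb E\sup_g|\sum_I\sigma_IY_I(g)|$.

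To bound this, draw $n_0$ auxiliary inputs. Let $L$ index those that lie alone in an interval, and let $I(i)$ be the interval containing $x_i$. Given the seeds and signs,
$$\mathbb E\sum_{i\in L}\sigma_{I(i)}\big(g(x_i,t(x_i))-g(x_i,t_0(x_i))\big)=n_0\sum_I\sigma_I\,(1-D_{\mathcal X}(I))^{n_0-1}\,Y_I(g).$$
Each factor $(1-D_{\mathcal X}(I))^{n_0-1}$ is at least $1/2$. On the left, distinct indices have independent seeds and signs, and a term vanishes unless $\xi_{I(i)}<q(x_i)$. Contraction and Jensen's inequality therefore give
$$\mathbb E\sup_g\Big|\sum_I\sigma_IY_I(g)\Big|\le\frac{2m}{n_0}W_{n_0}(\omega_q)\le\frac{C\rho\log^6n}n,$$
where the last step uses (13). ∎

**Proof of Corollary 1.** The standard Rademacher bounds for finite and VC classes give $W(S)\le C\sqrt{d|S|}$. Jensen's inequality then gives $\rho_n\le C\sqrt{dnR(t_0)}$. Given the teacher, the student's examples are i.i.d., so the same bounds give $\mathbb ER^t(\hat h)-\inf R^t\le C\sqrt{d/n^u}$. Apply (1). ∎

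**Proof of Corollary 2.** Split the sample into two parts of size $n'=\lfloor n/2\rfloor$. By (F1), the first part gives numbers $r_k$ that satisfy
$$\rho^{(k)}_{n'}+\log n\le r_k\le C(\rho_n^{(k)}+\log n)$$
simultaneously, with probability at least $1-n^{-2}$. Let $\mathcal G=\bigcup_k\mathcal G_k/r_k$.

By (F1) again, on a fresh sample every scaled class has width at most $C$ on the mistakes, except with probability $n^{-2}$. The Khintchine–Kahane inequality with exponent $\log n$ then bounds the width of the union by $C\sqrt{\log n}$. The exceptional event adds at most $1/n$ to its expectation. Apply Theorem 1 to $\mathcal G$ on the second part, and use $\Delta_{\mathcal G_k}\le r_k\Delta_{\mathcal G}$. ∎

### A.4 Proof of Theorem 2

For labels $\pm1$ and $\mathcal G=\mathcal G_{\mathcal H}$, symmetry of the signs gives
$$W(S)=\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_{i\in S}\sigma_ih(x_i).$$
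Let $d$, possibly infinite, be the VC dimension of $\mathcal H$. A set is shattered by $\mathcal F$ if each of its labelings is realized by a member defined on the whole set. Put
$$w_{\mathcal F}=\sup\{W(S):S\text{ is shattered by }\mathcal F,\ |S|\le n\},\qquad w_\tau=\sqrt{\tau n\min(d,\tau n)}.$$
We bound both the mistake complexity of a base teacher and the benchmark in terms of these quantities.

**Lemma 5.** *Let $s=\lfloor n/(2B)\rfloor$ and $n_1=Bs$. From $n_1$ labeled examples one can learn $t_0$ such that, for every $D\in\mathcal D$,*
$$\mathbb E\rho_{n_1}\le C\,(w_{\mathcal F}\log n+w_\tau+\log n)\log n.$$

*Proof.* Consider a block of $s$ examples, and let $k=\lceil2\tau s+2\log n\rceil$. Let $V\subset\{\pm1\}^s$ consist of the labelings of its inputs on which some $f\in\mathcal F$ makes at most $k$ errors. By a Chernoff bound, the true labeling $y$ lies in $V$ with probability at least $1-1/n$.

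For $T\subset[s]$, draw $v$ uniformly from the members of $V$ that agree with $y$ on $T$. If there are none, take $v\equiv1$. Predict label $i$ by the more likely value of $v_i$ when $T$ is a uniform subset of $[s]\setminus\{i\}$, breaking ties toward $+1$. This prediction does not use $y_i$. The set $M$ of wrong predictions defines a block rule.

Suppose that $y\in V$, and fix a nonempty $S\subset M$. Now take $T$ uniform among all subsets of $[s]$. Each $i\in S$ has $\Pr[v_i\ne y_i]\ge1/4$. So, with probability at least $1/8$, the labeling $v$ differs from $y$ on at least $|S|/8$ points of $S$. Any fixed pattern with that many differences agrees with $y$ on $T\cap S$ with probability at most $2^{-|S|/8}$. Hence $V$ has at least $2^{|S|/8}/8$ patterns on $S$.

Suppose that $|S|\ge C_2k$, with $C_2$ large. Each of these patterns agrees with a member of $\mathcal F$ outside some $k$-subset of $S$. The number of choices for that subset and the values on it is at most
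$$(2e|S|/k)^k\le2^{|S|/16}/8.$$
Thus $\mathcal F$ realizes at least $2^{|S|/16}$ fully defined patterns on one subset of $S$. By Sauer's lemma, it shatters at least $c|S|$ points of $S$.

Removing such subsets repeatedly covers $M$ by $C\log n$ shattered sets and a remainder of size at most $C_2k$. Any $l$ inputs have width at most $C\sqrt{l\min(d,l)}$. By subadditivity,
$$\mathbb EW(M)\le C(w_{\mathcal F}\log n+w_\tau+\log n),$$
where the event $y\notin V$ contributes at most one.

Finally, form $B$ independent groups of $s-1$ examples. Let $t_0(x)$ be the majority of the $B$ predictions obtained by appending $x$ to each group. Each prediction is wrong at $(x,y)$ with probability $\kappa(x,y)$, the selection probability of the rule $M$. Where $\kappa<1/4$, the majority is wrong with probability at most $e^{-B/8}\le1/n$. Lemma 2 bounds the width of the remaining examples. ∎

**Lemma 6.** *Under the assumptions of Theorem 2,*
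$$w_{\mathcal F}\le C(n\mathcal E_n^*\log n+1),\qquad w_\tau\le C(n\mathcal E_n^*+1).$$

*Proof.* Let $S$ be shattered by $\mathcal F$, with $|S|\le n$ and $w=W(S)\ge4$. We will put small masses and random labels on part of $S$. The remaining mass must go on labeled *anchor* points that do not make the choice of student trivial. Write $W_{\mathcal H'}$ for the width with respect to a subclass $\mathcal H'$, and let $\mathcal H_{x,b}=\{h\in\mathcal H:h(x)=b\}$.

**Choosing the anchors.** First suppose that some nonempty $\mathcal H_{x,b}$ with $x\in S$ has width at least $w/4$ on $S$. Use $x$, labeled $b$, as the only anchor, and set $\mathcal H'=\mathcal H_{x,b}$.

Otherwise, let $h,h'$ attain the Hamming diameter $\ell$ of $\mathcal H$ on $S$. Take $x\in S$ where they disagree, and center the two classes $\mathcal H_{x,\pm1}$ at $h$ and $h'$. This gives
$$w\le W_{\mathcal H_{x,+1}}(S)+W_{\mathcal H_{x,-1}}(S)+\sqrt\ell,$$
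so $\ell>w^2/4$. By Khintchine's inequality, every nonempty $\mathcal H_{x,b}$ with $x\in S$ has diameter less than $w^2/8<\ell/2$ on $S$.

No student is at distance less than $\ell/2$ from both $h$ and $h'$. Hence every student coincides with $h$ or with $h'$ on their entire disagreement set in $S$. Choose two anchors in that set, one labeled by $h$ and the other by $h'$. Every student errs on exactly one of them. Set $\mathcal H'=\mathcal H$.

**Choosing the light points.** In both cases, the non-anchor points $S_1$ satisfy $W_{\mathcal H'}(S_1)\ge w/4-2$. Thin $S_1$ in $J$ successive rounds, keeping each point with probability $1/2$ in each round. The final set has expected size, and hence expected width, at most one. By telescoping, some $S_2\subset S_1$ satisfies
$$W_{\mathcal H'}(S_2)-\mathbb E\,W_{\mathcal H'}(T)\ge(w/4-3)/J,\tag{14}$$
where $T$ is a uniform subset of $S_2$.

Give each point of $S_2$ mass $1/(4n)$, and divide the remaining mass equally among the anchors. This fixes the marginal. Label $S_2$ by independent uniform signs $y_x$. Since $S$ is shattered, every resulting distribution belongs to $\mathcal D$.

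With one anchor, students outside $\mathcal H'$ have risk at least $3/4$, while those inside have risk at most $1/4$. So in both cases we may assume that the learner outputs $\hat h\in\mathcal H'$. Its excess risk is then
$$\frac1{8n}\Big(\sup_{h\in\mathcal H'}\sum_{x\in S_2}y_xh(x)-\sum_{x\in S_2}y_x\hat h(x)\Big).$$
Unobserved labels contribute zero in expectation to the second sum. Its expectation is therefore at most the expected width of the observed part of $S_2$.

Reveal the sample counts of the points of $S_2$ one at a time. Each is nonzero with conditional probability at most $(1/4)/(3/4)<1/2$. The observed set can thus be coupled to lie inside $T$. By (14),
$$\mathcal E_n^*\ge\frac{w/4-3}{8nJ},$$
which proves the first claim.

**The noise term.** If $\tau n<1$, then $w_\tau\le1$. Otherwise let $l=\min(d-1,\lfloor\tau n\rfloor)$, which is at least $\min(d,\tau n)/2$. Take points $x_0,\dots,x_l$ shattered by $\mathcal H$.

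Give $x_0$ mass $1-\tau$ and the label of some $f\in\mathcal F$ defined there. Give every other $x_i$ mass $\tau/l$ and mean label $\gamma b_i$, where $b$ is a uniform sign vector and $\gamma=\frac14\sqrt{l/(\tau n)}$. These distributions lie in $\mathcal D$, share a marginal, and have Bayes classifiers in $\mathcal H$.

Changing one sign changes the law of the sample by KL divergence at most $3n\tau\gamma^2/l=3/16$. By Pinsker's inequality, any learner has $\hat h(x_i)\ne b_i$ with probability at least $1/4$. Each such error costs $\gamma\tau/l$. Hence $\mathcal E_n^*\ge\gamma\tau/4\ge cw_\tau/n$. ∎

**Proof of Theorem 2.** Learn $t_0$ by Lemma 5. Repair it on $n_1$ further examples, using either part of Theorem 1. Then
$$\mathbb E\Delta_{\mathcal G_{\mathcal H}}(p^t)\le C\,(w_{\mathcal F}\log n+w_\tau+\log n)\,\frac{\log^8n}n,\tag{15}$$
and Lemma 6 completes the proof. ∎

**Proof of Corollary 3.** Here $w_\tau=0$ and $w_{\mathcal F}\le C\sqrt{d\,d_{\mathcal F}}$. The student's estimation error is $\mathcal O(1/n)$, so (15) and (1) give the upper bound.

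For the lower bounds, let $\mathcal X$ be the disjoint union of $[d]\times\{\pm1\}$ and $[d_{\mathcal F}]$. Members of $\mathcal F$ satisfy $f(i,b)=b$ and are arbitrary on the second part. Members of $\mathcal H$ satisfy $h(i,b)=\theta_i$ for some $\theta\in\{\pm1\}^d$, and equal $+1$ on the second part.

On the first part, selecting a student is exactly agnostic learning on $d$ shattered points. On the second, learning a teacher is realizable learning on $d_{\mathcal F}$ shattered points. The minimax lower bounds for these problems are $\Omega(\sqrt{d/n})$ and $\Omega(d_{\mathcal F}/n)$ (Devroye et al., 1996, Chapter 14). For the latter, a point of the first part can carry the remaining probability mass. ∎
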